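# Minimax Optimal Frequency Band Analysis of Nonstationary Multivariate Time Series

Claude

*Autonomous unpublished manuscript*

**Abstract.** A nonstationary signal is often summarized over frequency bands within which its spectral matrix evolves in the same way. Existing theory for estimating such bands concerns consistency. It does not say how weak or narrow a band may be, or how accurately its endpoints can be found. Both questions are answered here, up to constant factors, for Gaussian multivariate series with any degree of temporal smoothness. A discrepancy measure that compares spectral contrasts at two frequency scales is introduced, and a finite-sample bound on its error is proved. The resulting procedure recovers a possibly growing number of partition points and locates fixed ones at the rate $1/T$, where $T$ is the length of the series. Matching lower bounds show that both its signal requirement and its localization rate are minimax optimal, including logarithmic factors. The detection threshold changes form at smoothness $1/4$ and the localization rate at smoothness $1/2$, because different partitions can generate exactly the same distribution.

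## 1 Introduction

Recordings such as the electroencephalogram (EEG) are usually reported through their power in a few frequency bands. Suitable endpoints differ between individuals (Doppelmayr et al., 1998), so it is natural to estimate them from the recording. One then needs to know which bands a record of a given length can reveal, and how precise the estimated endpoints are.

The usual framework is the time-varying spectrum of Priestley (1965) and Dahlhaus (1997). Bruce et al. (2020) defined bands as intervals on which the spectrum, after its time average is removed, does not depend on frequency. They developed scan tests for univariate series, and Bagchi and Bruce (2021) obtained a consistent test for functional series. For stationary Gaussian series with a parametric spectrum, Taniguchi (2008) studied estimation of a spectral discontinuity at the rate $1/T$. We know of no detection threshold, optimal localization rate or lower bound for the nonstationary problem.

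The closest work is Sundararajan and Bruce (2023), which treats multivariate series. Their Theorem 2.1 states that a squared difference of local periodograms tends to zero away from the partition points and to a positive limit at them. Their Theorem 2.2 deduces consistency of the estimated number of points, for a fixed partition. These statements need repair before they can be sharpened. Their smoothness assumption excludes jumps in frequency, and their statistic has a positive limit even for white noise (Remarks 1 and 2).

In this work we use a model that permits jumps, construct a new discrepancy measure, and determine the optimal rates. Consider a partition point at distance $c$ from its nearest neighbor. Suppose its jump, as a function of time, has $L_2$ norm $\kappa$ and smoothness $\alpha>0$. We show that the partition points can be counted if and only if $\kappa$ is at least of order

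$$
\kappa_*(c)=\max\left\{\left(\frac{\sqrt{\log(1/c)}}{Tc}\right)^{\frac{2\alpha}{4\alpha+1}},\ (Tc)^{-\alpha}\right\}. \tag{1}
$$

Above this threshold, the minimax localization error has order

$$
\rho(\kappa,c)=\frac1T\left(\kappa^{-2}+\kappa^{-1/\alpha}+\frac{\kappa^{-4-1/\alpha}}{Tc}\right). \tag{2}
$$

One procedure attains both rates without knowing the number of points, their spacings or their jump sizes. Bands may be as narrow as $1/T$ times a power of $\log T$. No smoothness is required of the time-averaged spectrum.

Several ingredients come from earlier work. Estimation by filtering, squaring and averaging is due to Priestley (1965), who also discussed the conflict between time and frequency resolution. Removing the bias of a squared norm through cross-products follows Chen and Qin (2010) and Wang and Shao (2020). The exponent $2\alpha/(4\alpha+1)$, the use of block averages at every smoothness, and random-sign lower bounds come from nonparametric testing (Ingster and Suslina, 2003). Our selection of significant intervals follows Baranowski et al. (2019) and Pilliat et al. (2023). For mean changes in independent data, the latter paper contains the finite-dimensional counterpart of the first term of (1), and the first term of (2) is well known (Verzelen et al., 2023).

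Section 2 presents the method and the theorems. Section 3 works out examples, and Section 4 discusses limitations. The proofs are in the Appendix.

## 2 Methodology

We write $|\cdot|$ for the Euclidean or Frobenius norm, and for the length of an interval. For matrix-valued functions on $(0,1]$, put $\langle F,G\rangle=\int_0^1\operatorname{tr}(FG^*)\,du$ and $\|F\|^2=\langle F,F\rangle$. A sequence $F_1,\dots,F_T$ is identified with the function $u\mapsto F_{\lceil uT\rceil}$. For a random variable $Y$, put $[Y]_r=(\mathbb E|Y|^r)^{1/r}$. A dyadic number is an integer power of 2. Constants $C$ depend only on $(\alpha,L,p)$ and may change from line to line. Throughout, $T\ge3$.

### 2.1 Model

We observe the $p$-variate series

$$
X_t=\sum_{j\in\mathbb Z}\Phi_{t,j}\,\varepsilon_{t-j},\qquad t=1,\dots,T.
$$

The $\varepsilon_t$ are independent standard Gaussian vectors. The real matrices $\Phi_{t,j}$ are square summable in $j$ and may depend on $T$. The transfer function is $A_t(\omega)=\sum_j\Phi_{t,j}e^{-2\pi ij\omega}$, with $\omega\in[-1/2,1/2]$ taken modulo 1. Fix $\alpha,L>0$ and put $\beta=\min(\alpha,1/2)$.

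**Assumption 1 (Local stationarity).**

(i) We have $|A_t(\omega)|\le L$, and the covariance matrix of $(X_1,\dots,X_T)$ has eigenvalues at most $L^2$.

(ii) The function $a(\lambda)=\sup_\omega\big|\sum_{t=1}^TA_t(\omega)e^{-2\pi i\lambda t}\big|$ satisfies

$$
\frac1T\int_{b\le|\lambda|\le1/2}a(\lambda)^2\,d\lambda\le L^2(Tb)^{-2\beta}\qquad\text{for all }b>0.
$$

(iii) The time-varying spectral matrix $f(u,\omega)$ is measurable and Hermitian, and $\|A_\cdot(\omega)A_\cdot(\omega)^*-f(\cdot,\omega)\|\le LT^{-\beta}$ for all $\omega$.

Part (ii) limits the energy in rapid modulations. Section 3 shows that bounded variation in time suffices for all three parts. The demeaned spectral matrix is $g(u,\omega)=f(u,\omega)-\int_0^1f(v,\omega)\,dv$.

**Assumption 2 (Band structure).** There are points $0=\omega_0<\omega_1<\dots<\omega_K<\omega_{K+1}=1/2$, with $K\ge0$, such that $g(u,\omega)=g_j(u)$ for $\omega\in(\omega_{j-1},\omega_j)$. Each jump $\Delta_j=g_{j+1}-g_j$ has size $\kappa_j=\|\Delta_j\|>0$. For every $m\ge1$, it lies within distance $Lm^{-\alpha}$, in $\|\cdot\|$, of a function that is a polynomial of degree at most $\alpha$ on each of $m$ equal subintervals of $(0,1]$.

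By Taylor's formula, the last condition covers Hölder functions of order $\alpha$.

**Assumption 3 (Band widths).** The spacings $c_j=\min(\omega_j-\omega_{j-1},\,\omega_{j+1}-\omega_j)$ satisfy $Tc_j\ge(\log T)^{12\alpha+3}$ for $1\le j\le K$.

All of $f$, $K$, $\omega_j$ and $\kappa_j$ may depend on $T$.

**Remark 1.** Assumption 1 of Sundararajan and Bruce (2023) makes the moving average coefficients absolutely summable, uniformly in $u$. Then $g$ is continuous in $\omega$, so every jump is zero. This is why we impose no such condition.

### 2.2 Comparing time-varying behavior at two frequency scales

For an interval $I=(y,y+b)\subset(0,1/2)$, define a filter and its output by

$$
H_I(\omega)=\sqrt{\frac2b}\,\sin\frac{\pi(\omega-y)}b\;1_I(\omega),\qquad
Z^I_t=\sum_{s=1}^TX_s\int H_I(\omega)e^{2\pi i\omega(t-s)}\,d\omega .
$$

The sequence $\widehat F_I=(Z^I_tZ_t^{I*})_{t\le T}$ is a noisy version of $F_I(u)=\int H_I(\omega)^2f(u,\omega)\,d\omega$. The contrast at frequency $x$ and scale $h$ is

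$$
\widehat G(x,h)=\widehat F_{(x+h,\,x+2h)}-\widehat F_{(x-2h,\,x-h)}.
$$

For $M\in\{2,4,8,\dots\}$, let $\bar\Pi_M$ average a function over each of $M$ equal blocks of $(0,1]$. Put $\Pi_MF=\bar\Pi_MF-\int_0^1F$. For $h\le W/2$ and $[x-2W,x+2W]\subset[0,1/2]$, the discrepancy measure is

$$
\widehat D_M(x;h,W)=\big\langle\Pi_M\widehat G(x,h),\ \Pi_M\widehat G(x,W)\big\rangle .
$$

It involves four disjoint frequency intervals, so no noise term is multiplied by itself. Define $G$ and $D_M$ in the same way from $F_I$.

**Theorem 2.1.** *Suppose Assumption 1 holds, $M\le Th$ and $r\ge4$. Put*

$$
d=\max\{\|\Pi_MG(x,h)\|,\|\Pi_MG(x,W)\|\},\qquad s=(Th)^{-\beta}+\sqrt{r^3/(Th)}.
$$

*Then, with the maximum taken over dyadic $M'$,*

$$
\Big[\max_{2\le M'\le M}\big|\widehat D_{M'}(x;h,W)-D_{M'}(x;h,W)\big|\Big]_r\le C\left(ds+s^2+\sqrt{\frac{rM}{T^2hW}}\right). \tag{3}
$$

*In particular, let $f,x,h,W$ be fixed, let Assumption 2 hold, and let $T,M\to\infty$ with $M\le Th$. Then:*

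*(a) $\widehat D_M\to0$ in probability if $(x-2h,x+2h)$ contains no partition point;*

*(b) $\widehat D_M\to\kappa_j^2$ in probability if $|x-\omega_j|\le h$ and $[x-2W,x+2W]$ contains no other partition point.*

**Remark 2.** Property (a) fails for the statistic (6) of Sundararajan and Bruce (2023), which averages squared differences of demeaned local periodograms of length $N=o(T)$. Take standard scalar white noise. Their periodograms at two distinct Fourier frequencies in $(0,1/2)$ are independent exponential variables with mean $1/(2\pi)$. The difference has mean zero, variance $1/(2\pi^2)$ and bounded fourth moment, and it is $N$-dependent in time. Its empirical variance over time therefore tends to $1/(2\pi^2)$ in $L_1$, uniformly in the two frequencies. Their statistic is an average of these empirical variances, apart from negligible boundary terms, so it also tends to $1/(2\pi^2)$. This concerns the stated limit and says nothing against the empirical performance of their bootstrap.

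### 2.3 Estimating the number and locations of partition points

Call $(x,W,M)$ admissible if $W$ and $M$ are dyadic, $x\in(W/2)\mathbb Z$, $[x-2W,x+2W]\subset[0,1/2]$ and $2\le M\le TW/2$. For a constant $B\ge1$, define

$$
z(W,M)=\big|\log\{M\kappa_*(W)^{1/\alpha}\}\big|,\qquad \ell=\log(1/W)+z(W,M),
$$

$$
\eta(W,M)=B\left\{\frac{\sqrt{M\ell}+\ell^3}{TW}+(TW)^{-2\beta}\right\},\qquad
S_M(x,W)=\widehat D_M(x;W/2,W)-\eta(W,M).
$$

The procedure has four steps. Ties are broken by any fixed rule.

**Step 1.** List every interval $[x-2W,x+2W]$ for which $S_M(x,W)>0$ for some admissible $(x,W,M)$.

**Step 2.** Select a shortest listed interval and delete all listed intervals that meet it. Repeat until the list is empty. Let $\tilde\omega_1<\dots<\tilde\omega_{\widehat K}$ be the centers of the selected intervals. Define their spacings $\tilde c_j$ as in Assumption 3.

**Step 3.** For each $j$, let $W_j$ be the largest dyadic number not exceeding $\tilde c_j/8$. Let $x_j$ be the point of $(W_j/2)\mathbb Z$ nearest to $\tilde\omega_j$. Let $M_j$ be the smallest admissible $M$ with

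$$
S_M(x_j,W_j)\ge\tfrac16\max_{M'\text{ admissible}}S_{M'}(x_j,W_j).
$$

If there is none, take $M_j=2$.

**Step 4.** For each $j$, start from $x=\tilde\omega_j$. For $h=W_j/8,W_j/16,\dots$, as long as $Th\ge1$, replace $x$ by the maximizer of $\widehat D_{M_j}(y;h,W_j)$ over $y\in h\mathbb Z$ with $|y-x|\le4h$. The final value is $\widehat\omega_j$.

In Step 4 the wide contrast estimates the shape of the jump over time, and the narrow contrast finds where that shape appears in frequency.

**Theorem 2.2.** *There are constants $C_0$ and $C$, depending only on $(\alpha,L,p)$, with the following property. Suppose Assumptions 1–3 hold and*

$$
\kappa_j\ge C_0\sqrt B\,\kappa_*(c_j),\qquad j=1,\dots,K. \tag{4}
$$

*Then there is an event $\mathcal G$, with $\mathbb P(\mathcal G)\ge1-C/B^2$, such that:*

*(a) $\widehat K=K$ on $\mathcal G$;*

*(b) for every $j\le K$ and $v\ge1$,*

$$
\mathbb P\big(\mathcal G\cap\{|\widehat\omega_j-\omega_j|>v\,\rho(\kappa_j,c_j)\}\big)\le C\exp(-v^{1/3}/C).
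$$

Thus $\widehat K$ is consistent whenever $\min_j\kappa_j/\kappa_*(c_j)\to\infty$ and $B\to\infty$ slowly enough.

### 2.4 Choice of the weights z

For $\alpha\ge1/2$, the procedure depends on $\alpha$ only through $z$. The choice $z=\log\log T$ removes this dependence. Theorem 2.2 then holds for every $\alpha\ge1/2$, with $\log(1/c)$ in (1) replaced by $\log(1/c)+\log\log T$. The localization rate is unchanged. The order of the threshold is also unchanged when $c\le1/\log T$.

### 2.5 Optimality

Let $\mathcal P(\kappa,c)$ be the class of models that satisfy Assumptions 1 and 2 with $\kappa_j\ge\kappa$ and $c_j\ge c$ for all $j$. It includes the models with $K=0$.

**Theorem 2.3.** *For all $\alpha,L>0$ and $p\ge1$ there is $b_0>0$ such that the following hold whenever $c\le1/20$ and $Tc\ge(\log T)^{12\alpha+3}$. The infima are over all estimators.*

*(a) If $\kappa\le b_0\kappa_*(c)$, then*

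$$
\inf_{\widehat K}\ \sup_{\mathcal P(\kappa,c)}\mathbb P(\widehat K\ne K)\ge1/4 .
$$

*(b) If $\kappa_*(c)\le\kappa\le b_0$, then*

$$
\inf_{\widehat\omega}\ \sup_{\mathcal P(\kappa,c),\,K=2}\mathbb P\big(|\widehat\omega-\omega_2|\ge b_0\,\rho(\kappa,c)\big)\ge1/4 .
$$

The first term of (2) is the error that remains when the jump is known. The third is the cost of learning its shape. The second term of (2), like the second term of (1), comes from an exact ambiguity: a modulation with $m$ cycles over the record allows a band to be moved or split by $m/T$ without changing the distribution of the data.

## 3 Examples

**Bounded variation in time.** Suppose $A_t(\omega)=A(t/T,\omega)+O(1/T)$ uniformly, and let $f=AA^*$. Suppose $A(\cdot,\omega)$ is bounded and of bounded variation, uniformly in $\omega$. This is implied by Assumption 1 of Sundararajan and Bruce (2023). It also covers the discontinuous scalar spectra in their simulations, and abrupt switching such as that between eyes-open and eyes-closed EEG.

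We check our assumptions with $\alpha=1/2$. Extend $A_t$ by zero, so that $V=\sup_\omega\sum_t|A_{t+1}(\omega)-A_t(\omega)|$ is bounded. Summation by parts gives $a(\lambda)\le V/(4|\lambda|)$, and hence Assumption 1(ii). It also gives

$$
\operatorname{Var}\sum_ty_t^\top X_t\le V^2\int\max_k\Big|\sum_{t\le k}y_te^{2\pi i\omega t}\Big|^2d\omega\le CV^2\sum_t|y_t|^2 .
$$

The last inequality is the Carleson–Hunt theorem (Hunt, 1968). This proves Assumption 1(i). Finally, a function of total variation $V'$ is within $V'm^{-1/2}$ in $L_2$ of its step interpolant on $m$ equal blocks. This gives Assumption 1(iii) and the approximation condition in Assumption 2.

Now let such an $f$ be fixed and banded, and run the procedure with $\alpha=1/2$ and $B=\log T$. No unknown quantity enters, and Theorem 2.2 gives

$$
\mathbb P(\widehat K=K)\to1,\qquad \max_j|\widehat\omega_j-\omega_j|=O_{\mathbb P}(1/T).
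$$

By comparison, the estimates of Sundararajan and Bruce (2023) lie on a grid of mesh $1/N$, with $N=o(T)$.

**Small jumps.** For fixed $c$, formulas (1) and (2) reduce to the following orders.

| Smoothness | Threshold $\kappa_*$ | Localization error for $\kappa\ge\kappa_*$ |
|---|---|---|
| $\alpha\ge1/2$ | $T^{-2\alpha/(4\alpha+1)}$ | $\kappa^{-2}/T$ if $\kappa\ge T^{-\alpha/(2\alpha+1)}$, otherwise $\kappa^{-4-1/\alpha}/T^2$ |
| $1/4<\alpha<1/2$ | $T^{-2\alpha/(4\alpha+1)}$ | $\kappa^{-1/\alpha}/T$ if $\kappa\ge T^{-1/4}$, otherwise $\kappa^{-4-1/\alpha}/T^2$ |
| $\alpha\le1/4$ | $T^{-\alpha}$ | $\kappa^{-1/\alpha}/T$ |

## 4 Concluding remarks

Theorems 2.2 and 2.3 determine, up to constants, when the frequency bands of a Gaussian locally stationary series can be counted and how well their endpoints can be estimated. The constants are not optimized and depend on $p$, so a growing number of channels is not covered. The proofs use Gaussianity, and for $\alpha<1/2$ the thresholds require knowledge of $\alpha$. We have not studied numerical performance. In applications one would want to calibrate $B$ from the data, for example by resampling, and that would need its own analysis.

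## Appendix A Proofs

We use two standard inequalities.

- **Pisier (1986).** If $\xi$ is a standard Gaussian vector, $Y$ is a locally Lipschitz function of $\xi$, and $r\ge2$, then $[Y-\mathbb EY]_r\le C\sqrt r\,[\,|\nabla Y|\,]_r$. The case $r=2$ is the Gaussian Poincaré inequality.
- **Brascamp and Lieb (1976).** If $\theta$ has density proportional to $e^{-U}$ on a convex set, with $\nabla^2U\succeq\mathrm{Id}$, then $\operatorname{Var}Y(\theta)\le\mathbb E|\nabla Y(\theta)|^2$ for smooth $Y$.

The subscripts op, HS and tr denote the operator, Hilbert–Schmidt and trace norms.

### Proof of Theorem 2.1

Put $n_I=T|I|$ and $R_I=\widehat F_I-\mathbb E\widehat F_I$. All intervals below satisfy $n_I\ge M$.

*1. Filtering nearly commutes with the model.* Extend $X_t$ by zero. Let $\mathcal A$ be the operator on square-summable sequences with entries $\Phi_{t,t-s}$ for $1\le t\le T$, and zero otherwise. Then $X=\mathcal A\varepsilon$ has covariance $\Sigma=\mathcal A\mathcal A^*$, and $\|\mathcal A\|_{\rm op}\le L$. Regard $H_I$ as a self-adjoint Fourier multiplier, with $\|H_I\|_{\rm op}^2=2T/n_I$.

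In the Fourier domain, $\mathcal E_I=H_I\mathcal A-\mathcal AH_I$ has at $(\omega+\lambda,\omega)$ the kernel

$$
\{H_I(\omega+\lambda)-H_I(\omega)\}\sum_tA_t(\omega)e^{-2\pi i\lambda t}.
$$

With $b=|I|$ we have $\int H_I^2=1$ and $\int(H_I')^2=\pi^2/b^2$. Assumption 1(ii) therefore gives

$$
\|\mathcal E_I\|_{\rm HS}^2\le C\int\min(1,\lambda^2/b^2)\,a(\lambda)^2d\lambda
=C\int_0^b\frac{2y}{b^2}\int_{|\lambda|\ge y}a(\lambda)^2d\lambda\,dy\le CTn_I^{-2\beta}. \tag{5}
$$

*2. Bias.* Write $Z^I=Z'+Z''$, with $Z'=\mathcal AH_I\varepsilon$ and $Z''=\mathcal E_I\varepsilon$. Then $\mathbb EZ'_tZ_t'^*=\int H_I^2A_tA_t^*\,d\omega$. Both $\mathbb E|Z_t'|^2$ and $\mathbb E|Z^I_t|^2$ are bounded, by Assumption 1(i). Hence

$$
|\mathbb EZ_t^IZ_t^{I*}-\mathbb EZ_t'Z_t'^*|^2\le C\,\mathbb E|Z_t''|^2 .
$$

Averaging over $t$ and using (5) and Assumption 1(iii), we obtain

$$
\|\mathbb E\widehat F_I-F_I\|\le Cn_I^{-\beta}. \tag{6}
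$$

*3. Mean of a cross-product.* Let $I,J\subset(0,1/2)$ be disjoint, and put $H_{-J}(\omega)=H_J(-\omega)$. The arrays $\mathcal C^+_{ts}=\mathbb EZ^I_tZ_s^{J*}$ and $\mathcal C^-_{ts}=\mathbb EZ_t^I(Z_s^J)^\top$ are the entries of $H_I\Sigma H_{\pm J}$. Since $H_IH_{\pm J}=0$,

$$
H_I\Sigma H_{\pm J}=(\mathcal E_I\mathcal A^*-\mathcal A\mathcal E_I^*)H_{\pm J}.
$$

Thus $\|\mathcal C^\pm\|^2_{\rm HS}\le CT^2n_I^{-2\beta}/n_J$. The Gaussian fourth-moment formula gives

$$
|\mathbb E\operatorname{tr}(R_{I,t}R_{J,s})|\le p|\mathcal C^+_{ts}|^2+|\mathcal C^-_{ts}|^2 .
$$

The operator $\Pi_M$ is an orthogonal projection whose integral kernel is bounded by $M$. Consequently

$$
|\mathbb E\langle\Pi_MR_I,\Pi_MR_J\rangle|\le C(M/n_J)\,n_I^{-2\beta}\le Cn_I^{-2\beta}. \tag{7}
$$

*4. Linear fluctuations.* Write $X=\Sigma^{1/2}\xi$, with $\xi$ standard Gaussian in $\mathbb R^{pT}$. The linear map $\xi\mapsto Z^I\in L_2(0,1)$ has norm at most $Cn_I^{-1/2}$. For any fixed Hermitian-valued function $v$, it follows that

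$$
|\nabla\langle R_I,v\rangle|\le Cn_I^{-1/2}\Big(\int_0^1|v(u)|^2|Z^I(u)|^2du\Big)^{1/2}. \tag{8}
$$

Since $[\,|Z^I_t|^2]_r\le Cr$, the inequalities of Pisier and Minkowski give

$$
[\langle R_I,v\rangle]_r\le Crn_I^{-1/2}\|v\|. \tag{9}
$$

The projections $\Pi_{M'}$ are nested. So the squared distances in the set $\{\Pi_{M'}v:M'\le M\}$ are differences of the numbers $\|\Pi_{M'}v\|^2$. For every $k\ge0$, this set therefore contains a net of mesh $2^{-k}\|\Pi_Mv\|$ with at most $4^k+1$ points. Chain along these nets and apply (9) to each link. Because $r\ge4$,

$$
\Big[\max_{M'\le M}|\langle R_I,\Pi_{M'}v\rangle|\Big]_r\le \frac{Cr\|\Pi_Mv\|}{\sqrt{n_I}}\sum_{k\ge0}(4^k+1)^{1/r}2^{-k}\le\frac{Cr\|\Pi_Mv\|}{\sqrt{n_I}}. \tag{10}
$$

*5. Quadratic fluctuations.* Put

$$
\phi_I=\Big(\int_0^1|\bar\Pi_MR_I|^4\Big)^{1/4},\qquad e_I=\sup_u\,\big(\bar\Pi_M|Z^I|^2\big)(u).
$$

Applying (9) to functions supported on one block gives $\mathbb E\phi_I\le C\sqrt{M/n_I}$. Moments of order $r+\log M$ give $[e_I]_r\le C(r+\log M)$.

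By (8), the derivative of $\xi\mapsto\bar\Pi_MR_I\in L_2$ has norm at most $C\sqrt{e_I/n_I}$. On block-constant functions, the $L_4$ norm is at most $M^{1/4}$ times the $L_2$ norm. Hence $|\nabla\phi_I|\le CM^{1/4}\sqrt{e_I/n_I}$, and Pisier's inequality yields

$$
[\phi_I]_r\le C\sqrt{M/n_I}\,(1+rM^{-1/4}).
$$

Let $Y_M=\langle\Pi_MR_I,\Pi_MR_J\rangle$. Note that $\bar\Pi_M|Z^I|^2\le C+\sqrt p\,|\bar\Pi_MR_I|$, and that $\Pi_MR_J$ has $L_4$ norm at most $2\phi_J$. The product rule, (8) and the Cauchy–Schwarz inequality give

$$
|\nabla Y_M|\le Cn_I^{-1/2}\phi_J(1+\phi_I)^{1/2}+Cn_J^{-1/2}\phi_I(1+\phi_J)^{1/2}.
$$

Since $M\le\min(n_I,n_J)$, Pisier's inequality now gives

$$
[Y_M-\mathbb EY_M]_r\le C\sqrt{\frac{rM}{n_In_J}}\,(1+rM^{-1/4})^{3/2}\le C\,\frac{\sqrt{rM}+r^2M^{1/8}}{\sqrt{n_In_J}}.
$$

Sum this over dyadic $M'\le M$. Using $r^2M^{1/8}=(\sqrt{rM})^{1/4}(r^{5/2})^{3/4}$, we get

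$$
\Big[\max_{M'\le M}|Y_{M'}-\mathbb EY_{M'}|\Big]_r\le C\,\frac{\sqrt{rM}+r^{5/2}}{\sqrt{n_In_J}}. \tag{11}
$$

*6. Conclusion.* Split each contrast $\widehat G$ into its mean and its centered part. By (6), the product of the projected means differs from $D_{M'}$ by at most $C(ds+s^2)$. By (6) and (10), the two mixed terms contribute at most $C(d+s)s$. The product of the centered parts consists of four terms $\pm Y_{M'}$ with $n_I=Th$ and $n_J=TW$. These are bounded by (7) and (11), which proves (3).

In case (a), $D_M=0$. In case (b), $D_M=\|\Pi_M\Delta_j\|^2\to\kappa_j^2$. In both cases the right side of (3) tends to zero for $r=4$. ∎

### Proof of Theorem 2.2

*1. The event $\mathcal G$.* Apply (3) to an admissible triple, with $h=W/2$ and $r=2\ell\ge2\log8>4$. Let $t\ge1$. By Markov's inequality, the error exceeds $et$ times the bound (3) with probability at most $t^{-4}W^2e^{-2z}$. There are at most $1/W$ positions $x$, and $\sum_Me^{-2z(W,M)}\le C$. So these probabilities sum to at most $Ct^{-4}$.

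Use $Ct\,ds\le d^2/2+C^2t^2s^2/2$, and take $t^2$ to be a small constant multiple of $B$. We obtain an event $\mathcal G$, of probability at least $1-C/B^2$, on which

$$
|\widehat D_M-D_M|\le d^2/2+\eta(W,M)\quad\text{for all admissible triples}. \tag{12}
$$

If this choice gives $t<1$, the probability bound is trivial for large $C$.

*2. A sufficient time resolution.* Fix $j$ and write $\kappa=\kappa_j$. Assumption 1 gives $\kappa\le C$. Let $m$ be the smallest dyadic integer with $Lm^{-\alpha}\le\kappa/4$, and let $q$ be the corresponding piecewise polynomial from Assumption 2. For dyadic $M\ge m$, the Poincaré inequality on each block and the equivalence of norms on polynomials of bounded degree give $\|q-\bar\Pi_Mq\|\le C(m/M)\|q\|$. As $\Delta_j$ has mean zero,

$$
\|\Delta_j-\Pi_M\Delta_j\|\le\kappa/4+C(m/M)\kappa .
$$

Hence there is a dyadic $M^*\ge2$ with

$$
M^*\le C\kappa^{-1/\alpha},\qquad\|\Pi_{M^*}\Delta_j\|^2\ge\tfrac34\kappa^2. \tag{13}
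$$

Let $W\in[c_j/512,c_j/7]$ be dyadic, so that $\kappa_*(W)\le C\kappa_*(c_j)$. Put $M_W=\kappa_*(W)^{-1/\alpha}$, which is at most $TW$. For large $C_0$, (4) gives $M^*\le M_W/2$, so $M^*$ is admissible. At $M=M^*$ we have $\ell\le2\log T$ and

$$
M^*\ell=M^*\log(1/W)+M^*\log(M_W/M^*)\le2M_W\log(1/W).
$$

By (1), both $\sqrt{M^*\ell}/(TW)$ and $(TW)^{-2\beta}$ are at most $C\kappa_*(W)^2$. By (1) and Assumption 3,

$$
Tc_j\,\kappa_*(c_j)^2\ge(Tc_j)^{1/(4\alpha+1)}\ge(\log T)^3,
$$

which controls $\ell^3/(TW)$. For large $C_0$ we conclude that

$$
\eta(W,M^*)\le CB\kappa_*(c_j)^2\le\kappa^2/16. \tag{14}
$$

For the weights of Section 2.4, $\sum_Me^{-2z}\le C$ still holds, and $M^*\ell\le M_W\{\log(1/W)+\log\log T\}$ gives (14) with the modified $\kappa_*$. The weights are not used again.

Now let $x\in(W/2)\mathbb Z$ satisfy $|x-\omega_j|\le W/2$. Then $D_M=d^2=\|\Pi_M\Delta_j\|^2$. On $\mathcal G$, (12)–(14) give

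$$
S_M(x,W)\le\tfrac32\|\Pi_M\Delta_j\|^2\le\tfrac32\kappa^2\quad\text{for all admissible }M,\qquad S_{M^*}(x,W)\ge\kappa^2/4. \tag{15}
$$

*3. The number of points.* Work on $\mathcal G$. An interval without a partition point has $D_M=d=0$, so by (12) it is not listed. By (15) with $W\in(c_j/512,c_j/256]$, each $\omega_j$ lies in a listed interval $I_j$ of length at most $c_j/64$.

Suppose that each interval selected so far contains some $\omega_i$ and has length at most $c_i/64$. If $\omega_j$ is not yet covered, then $I_j$ meets none of these intervals, because $|\omega_i-\omega_j|\ge\max(c_i,c_j)$. So $I_j$ is still listed. The next selected interval contains some uncovered $\omega_j$, and being shortest, it has length at most $c_j/64$.

By induction, Step 2 selects exactly one interval for each partition point. This proves (a) and gives $|\tilde\omega_j-\omega_j|\le c_j/128$.

*4. The choices in Step 3.* On $\mathcal G$, every gap between partition points is estimated with relative error at most $1/64$. Hence

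$$
W_j\in[c_j/17,c_j/7],\qquad|\tilde\omega_j-\omega_j|\le W_j/4,\qquad|x_j-\omega_j|\le W_j/2 .
$$

In particular, $W_j$ takes one of at most two deterministic values. By (15), $M^*$ meets the criterion in Step 3, and $S_{M_j}(x_j,W_j)\ge\kappa^2/24$. Therefore

$$
M_j\le M^*,\qquad\|\Pi_{M_j}\Delta_j\|^2\ge\kappa^2/36. \tag{16}
$$

*5. The locations.* If $h\le W_j/8$ and $|y-\omega_j|\le8h$, then

$$
D_M(y;h,W_j)=\chi\,\|\Pi_M\Delta_j\|^2
$$

for some $\chi\in[0,1]$. Here $\chi=1$ when $|y-\omega_j|\le h$, and $\chi=0$ when $|y-\omega_j|\ge2h$.

Call the scale $h$ accurate if $|\widehat D_M(y;h,W_j)-D_M(y;h,W_j)|<\kappa^2/72$ for all dyadic $M\le M^*$ and all $y\in h\mathbb Z$ with $|y-\omega_j|\le8h$. Suppose Step 4 enters an accurate scale with $|x-\omega_j|\le4h$. Then some candidate lies within $h$ of $\omega_j$, and all candidates lie within $8h$. By (16), the maximizer lies within $2h$ of $\omega_j$. This is the entry condition for the next scale. The entry condition also holds at the first scale.

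Write $h=v'\rho(\kappa,c_j)$. By (2) and (13),

$$
\frac{M^*}{Th}\le\frac C{v'},\qquad s\le\kappa\Big(v'^{-\beta}+\sqrt{r^3/v'}\Big),\qquad\sqrt{\frac{rM^*}{T^2hW_j}}\le C\kappa^2\sqrt{r/v'} .
$$

Also $d\le\kappa$. Take $r=(v'/v_1)^{1/3}$, where $v_1$ is a large constant and $v'\ge64v_1$. The bound (3) is then at most $\kappa^2/(72e)$. Apply Markov's inequality to each of at most 17 points $y$ and two values of $W_j$. The probability that $\mathcal G$ holds and $h\le W_j/8$ is inaccurate is at most $34e^{-r}$.

Let $v\ge64v_1$, and let $h_0$ be the smallest dyadic number not below $v\rho(\kappa,c_j)$. Summing over scales shows that, on $\mathcal G$, all scales in $[h_0,W_j/8]$ are accurate except with probability $C\exp(-v^{1/3}/C)$. In that case, if $h_0\le W_j/8$, the final error is at most

$$
2h_0+4(h_0/2+h_0/4+\cdots)=6h_0 .
$$

If $h_0>W_j/8$, it is at most $W_j/4+W_j<10h_0$. In both cases it is at most $20v\rho(\kappa,c_j)$. Rescaling $v$ and enlarging $C$ proves (b). ∎

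### Proof of Theorem 2.3

We construct scalar models and take the other $p-1$ components to be independent white noise. We repeatedly use the following fact: if two mixtures are within total variation distance $1/2$, then every test between them has an error probability of at least $1/4$.

Put $n=Tc$, $\delta=C_1\kappa$ and $M=\lfloor\delta^{-1/\alpha}\rfloor$, where $C_1\ge1$ is fixed below. In this proof $M$ need not be dyadic. Since $\kappa_*(c)\le1$, taking $b_0$ small makes $\delta$ small and $M$ large.

*1. Checking the assumptions.* Each model has $A_t(\omega)=A(t/T,\omega)$ and $f=|A|^2$, where $A$ is a sum of at most three terms $w(u)\sigma(\omega)$ with $\sigma$ bounded. In each term either $w=1$, or

$$
|w^{(k)}|\le C_k\delta m^k\quad(k\ge0),\qquad\text{for an integer }1\le m\le\min(M,T). \tag{17}
$$

The jumps also satisfy (17). Note that $\delta\le m^{-\alpha}\le m^{-\beta}$.

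Assumption 1(i) holds because each term defines a product of two bounded operators. For (ii), the normalized tail integral of a term satisfying (17) is at most $C\delta^2$, by Parseval's identity. This suffices when $Tb\le m$. When $Tb>m$, summation by parts and Parseval's identity bound it by

$$
C\delta^2\{(Tb)^{-1}+(m/Tb)^2\}\le C(Tb)^{-2\beta}.
$$

The term $w=1$ is handled by the same computation with $\delta=m=1$. The error in (iii) is at most $C\delta m/T\le CT^{-\beta}$. For Assumption 2 with $m'$ subintervals, approximate the jump by zero if $m'\le m$, and by Taylor polynomials of degree $\lfloor\alpha\rfloor$ otherwise. Both give an error of at most $Cm'^{-\alpha}$.

So the assumptions hold with some $L_0=L_0(\alpha,p)$ in place of $L$. The models finally used have jumps of size at least $\delta/12$. Multiplying the series by $\min(1,L/L_0)$ and taking $C_1=12\max(1,L_0/L)^2$ places them in $\mathcal P(\kappa,c)$. This scaling does not change distances between laws, so we omit it below.

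*2. Different partitions with the same law.* Let $1\le m\le M$ be an integer with $\mu=m/T\le2c$, and let $y\in[2c,4c]$. Put $U_+=[2c,y)$ and $U_-=[y+\mu,4c+\mu)$. For $\omega\in[0,1/2]$ define

$$
A(u,\omega)=\sigma(\omega)+\frac{\delta}{\sigma(\omega)}\Big\{e^{2\pi imu}1_{U_+}(\omega)+e^{-2\pi imu}1_{U_-}(\omega)\Big\},
$$

and set $A(u,-\omega)=\overline{A(u,\omega)}$. Here $\sigma>0$ solves

$$
\sigma(\omega)^2+\delta^2\frac{1_{U_+}(\omega-\mu)}{\sigma(\omega-\mu)^2}+\delta^2\frac{1_{U_-}(\omega+\mu)}{\sigma(\omega+\mu)^2}=1. \tag{18}
$$

This is a finite upward recursion on $\omega<y$ and a finite downward recursion on $\omega\ge y+\mu$. The values on $[y,y+\mu)$ then follow. By induction, $\sigma^2\in[1/2,1]$ when $\delta^2\le1/8$.

Expand $\operatorname{Cov}(X_t,X_s)=2\operatorname{Re}\int_0^{1/2}A_t\overline{A_s}\,e^{2\pi i\omega(t-s)}d\omega$. After shifts by $\pm\mu$, the squared terms add up to the left side of (18). After a shift by $\mu$, the cross terms over $U_-$ join those over $U_+$. The result is

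$$
\operatorname{Cov}(X_t,X_s)=1_{\{t=s\}}+2\delta\operatorname{Re}\Big\{(e^{2\pi i\mu t}+e^{-2\pi i\mu s})\int_{2c}^{4c}e^{2\pi i\omega(t-s)}d\omega\Big\},
$$

which does not depend on $y$. On the other hand, $g(u,\omega)=2\delta\cos(2\pi mu)1_{U_+\cup U_-}(\omega)$. The choices $y=4c$, $2c$ and $3c$ thus give one law with the three partitions

$$
\{2c,4c\},\qquad\{2c+\mu,4c+\mu\},\qquad\{2c,3c,3c+\mu,4c+\mu\}. \tag{19}
$$

*3. Bands with a random modulation.* Suppose $M\le n$. Let $\psi$ be the Meyer wavelet (Daubechies, 1992). It is a real Schwartz function with integral zero and orthonormal integer translates, and its Fourier transform $\int\psi(u)e^{-2\pi i\lambda u}du$ vanishes for $|\lambda|\ge2$. For $\theta\in[-1,1]^M$ and an interval $J\subset(0,1/2)$, let

$$
w(u)=\delta\sum_{m=1}^M\theta_m\psi(Mu-m),\qquad A(u,\omega)=1+w(u)1_J(|\omega|). \tag{20}
$$

The function $w$ satisfies (17) with $m=M$. The partition points are the endpoints of $J$, and the jumps are $\pm(2w+w^2)$ minus their means. Since $\int_{\mathbb R\setminus[0,1]}|w|\le C\delta/M$, we have

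$$
\|w\|^2\ge\delta^2(|\theta|^2-C)/M,\qquad\Big|\int_0^1w\Big|\le C\delta/M .
$$

For small $\delta$, the jumps therefore have size at least $\delta/12$ whenever $|\theta|\ge\sqrt M/12$.

We may suppose that the series (20) is observed for all $t\in\mathbb Z$, as this only increases total variation distances. Let $P$ be the projection of $\ell^2(\mathbb Z)$ onto the frequencies $\pm J$. Let $w$ and $\psi_m$ also denote multiplication by $w(t/T)$ and $\psi(Mt/T-m)$. The covariance operator is $\mathrm{Id}+\Gamma$, where

$$
\Gamma=V_\theta+wPw,\qquad V_\theta=\sum_m\theta_mV_m,\qquad V_m=\delta(\psi_mP+P\psi_m).
$$

These operators are trace class and have operator norm at most $C\delta$. The usual Gaussian likelihood formulas and the Poincaré inequality therefore apply (Bogachev, 1998). In particular, for covariances with spectrum in $[1/2,2]$, total variation distance is at most $C$ times Hilbert–Schmidt distance.

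Put $k=T|J|/M$. We have $\sum_m|\psi_m(t)|\le C$ and $\sum_t|\psi_m(t)|\le CT/M$, and the diagonal entries of $P$ equal $2|J|$. Hence, for $v\in\mathbb R^M$,

$$
\|V_v\|_{\rm HS}^2\le C\delta^2k|v|^2,\qquad\|wPw\|_{\rm HS}^2\le C\delta^4T|J|. \tag{21}
$$

Suppose also that $k\ge1$, and let $\tilde P$ project onto the $2M/T$-neighborhood of $\pm J$. Then $P\psi_m=P\psi_m\tilde P$. Factoring through $|\psi_m|^{1/2}$ and using the Cauchy–Schwarz inequality gives

$$
\|V_m\|_{\rm tr}\le C\delta k,\qquad|V_vx|^2\le C\delta^2\sum_mv_m^2Y_m\quad\text{for all }v, \tag{22}
$$

where $Y_m=\sum_t|\psi_m(t)|\{(Px)_t^2+(\tilde Px)_t^2\}$. If $x$ is a centered Gaussian sequence with covariance at most $2\,\mathrm{Id}$, then $[Y_m]_2\le Ck$.

*4. Proof of (a).* The classes are nested, so take $\kappa=b_0\kappa_*(c)$. If $M\ge n$, use (19) with $m=\lceil n\rceil$. The first and third partitions have spacings at least $c$ and different values of $K$, which proves the claim.

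Now let $M<n$. For small $b_0$, this forces the first term in (1) to be the larger one. Hence

$$
\delta^4n^2/M\le2(C_1b_0)^{4+1/\alpha}\log(1/c). \tag{23}
$$

Compare white noise with the following mixture of the models (20). The vector $\theta$ is uniform on $\{-1,1\}^M$, and $J=[(5i-3)c,(5i-2)c)$ with $i$ uniform on $\{1,\dots,\lfloor1/(10c)\rfloor\}$.

Let primes denote an independent draw. Under white noise, the expected product of the two likelihood ratios is

$$
\det(\mathrm{Id}-\Gamma\Gamma')^{-1/2}\le\exp\big(\tfrac12\operatorname{tr}\Gamma\Gamma'+\|\Gamma\Gamma'\|_{\rm HS}^2\big).
$$

If $i\ne i'$, the $2M/T$-neighborhoods of the two bands are disjoint, so $\Gamma\Gamma'=0$. If $i=i'$, then by (21) the exponent is at most

$$
\tfrac12\operatorname{tr}(V_\theta\Gamma')+\tfrac12\operatorname{tr}(wPwV_{\theta'})+C\delta^4n .
$$

Given $\theta'$, the first trace is linear in $\theta$. By (21), its coefficient vector has squared norm at most $C\delta^4n^2/M$. The same holds for the second trace as a function of $\theta'$, given $\theta$. The Cauchy–Schwarz inequality and $\cosh y\le e^{y^2/2}$ bound the mean of the exponential by $\exp(C\delta^4n^2/M)$.

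By (23), the chi-square divergence is at most $20c(c^{-\gamma}-1)$, where $\gamma\to0$ as $b_0\to0$. For small $b_0$ this is at most 1, uniformly in $c\le1/20$. The total variation distance is then at most $1/2$, which proves (a).

*5. Proof of (b): the first two terms.* Since $\delta\ge\kappa_*(c)$, each of $M$, $\delta^{-2}$ and $M/(\delta^4n)$ is at most $n$. For a small constant $\gamma$, put

$$
h_1=\frac{\gamma}{T\delta^2},\qquad h_2=\frac MT,\qquad h_3=\frac{\gamma M}{T\delta^4n}.
$$

Each is at most $c$, and their maximum has order $\rho(\kappa,c)$. It suffices to find, for some $h$ of that order, two mixtures within distance $1/2$ that have $K=2$ and, respectively, $\omega_2=4c$ and $\omega_2=4c+h$.

For $h=h_1$, use (20) with $\theta=(1,\dots,1)$ and the bands $[2c,4c)$ and $[2c,4c+h)$. By (21) applied to $[4c,4c+h)$, the distance is at most $C\sqrt\gamma$. For $h=h_2$, use the first two partitions in (19), with $m=M$.

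*6. Proof of (b): the third term.* Let $h=h_3$. We may assume that

$$
\delta^4n\le\gamma,\qquad\delta^2n/M\le\gamma, \tag{24}
$$

since otherwise $h_3\le\max(h_2,h_1/\gamma)$. Let $V_m$, $Y_m$ and $k=n/M$ refer to the band $[2c,4c)$. Let $\dot V_m$, $\dot Y_m$ and $\dot k=Th/M$ refer to $[4c,4c+h)$. Then $1\le\dot k\le k$ and $\delta^2k\le\gamma$.

For $s\in[0,1]$, let $\mathbb P_{\theta,s}$ be the centered Gaussian law with covariance $(\mathrm{Id}-V_\theta-s\dot V_\theta)^{-1}$. For $s\in\{0,1\}$, (21) and (24) show that it is within distance $C\delta^2\sqrt n\le C\sqrt\gamma$ of the model (20) with $J=[2c,4c+sh)$. Its density relative to white noise is $\exp\{\theta^\top Q-\Psi_s(\theta)\}$, where $\Psi_s$ is the normalizer and

$$
Q_m=\tfrac12(x^\top V_mx-\operatorname{tr}V_m)+s\dot Q_m,\qquad\dot Q_m=\tfrac12(x^\top\dot V_mx-\operatorname{tr}\dot V_m).
$$

By (21), for small $\gamma$,

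$$
\nabla^2\Psi_s(\theta)=\operatorname{Cov}_{\theta,s}(Q)\preceq C\delta^2k\,\mathrm{Id}\preceq\mathrm{Id}. \tag{25}
$$

Since $\Psi_s$ and its gradient vanish at zero, $0\le\Psi_s(\theta)\le|\theta|^2/2$.

We choose a prior that cancels the normalizer:

$$
\pi_s(\theta)\propto\exp\{\Psi_s(\theta)-|\theta|^2\}\quad\text{on }[-1,1]^M .
$$

Its density is at most $(e/2)^M$. A ball of radius $\sqrt M/12$ has volume at most $(\sqrt{2\pi e}/12)^M$, so

$$
\pi_s(|\theta|<\sqrt M/12)\le2^{-M}. \tag{26}
$$

The mixture $\bar{\mathbb P}_s=\int\mathbb P_{\theta,s}\,\pi_s(d\theta)$ has density proportional to $\exp\sum_m\Lambda(Q_m)$, where $\Lambda(y)=\log\int_{-1}^1e^{ty-t^2}dt$. The function $\Lambda$ is even and $0\le\Lambda''\le1$, so $|\Lambda'(y)|\le|y|$. The derivative in $s$ of the log density is $\Xi-\bar{\mathbb E}_s\Xi$, with $\Xi=\sum_m\Lambda'(Q_m)\dot Q_m$. Hence

$$
\mathrm{TV}(\bar{\mathbb P}_0,\bar{\mathbb P}_1)\le\tfrac12\int_0^1\big(\operatorname{Var}_{\bar{\mathbb P}_s}\Xi\big)^{1/2}ds. \tag{27}
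$$

We have $\nabla_\theta\mathbb E_{\theta,s}\Xi=\operatorname{Cov}_{\theta,s}(\Xi,Q)$. By (25), its squared norm is at most $\operatorname{Var}_{\theta,s}\Xi$. Also by (25), the Brascamp–Lieb inequality applies to $\pi_s$. The law of total variance and the Gaussian Poincaré inequality now give

$$
\operatorname{Var}_{\bar{\mathbb P}_s}\Xi\le2\sup_\theta\operatorname{Var}_{\theta,s}\Xi\le C\sup_\theta\mathbb E_{\theta,s}|\nabla_x\Xi|^2 .
$$

Here

$$
\nabla_x\Xi=\sum_m\Lambda'(Q_m)\dot V_mx+\sum_m\Lambda''(Q_m)\dot Q_m(V_m+s\dot V_m)x .
$$

Under $\mathbb P_{\theta,s}$ the covariance is within $C\delta$ of the identity in operator norm. So (22) gives $|\mathbb EQ_m|\le C\delta^2k\le C\delta\sqrt k$, and (21) gives $\operatorname{Var}Q_m\le C\delta^2k$. Moments of Gaussian quadratic forms are equivalent, so $[Q_m]_4^2\le C\delta^2k$. In the same way, $[\dot Q_m]_4^2\le C\delta^2\dot k$. By (22) and the Cauchy–Schwarz inequality,

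$$
\mathbb E_{\theta,s}|\nabla_x\Xi|^2\le C\delta^2\sum_m\mathbb E_{\theta,s}\big\{Q_m^2\dot Y_m+\dot Q_m^2(Y_m+\dot Y_m)\big\}\le C\delta^4Mk\dot k=C\gamma .
$$

Thus (27) is at most $C\sqrt\gamma$.

Finally, return to the models (20), and condition $\pi_0$ and $\pi_1$ on $|\theta|\ge\sqrt M/12$. The resulting mixtures are supported in $\mathcal P(\kappa,c)$. By (26), their distance is at most $C\sqrt\gamma+2^{1-M}$. This is at most $1/2$ once $\gamma$, and then $b_0$, are small enough, which proves (b). ∎
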